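# AdamFLIP Revisited: A Short Convergence Proof for Adaptive Momentum Feedback Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamFLIP is an optimizer for equality-constrained problems that combines feedback linearization with Adam-style moment estimates. Lu, Zhang, Mou, Li and Lin proved finite-time convergence for its metric-compatible variant. The main work in their proof is to show that the momentum tracks the current Lagrangian gradient. We give a short, self-contained proof that needs no tracking estimate. The idea is to evaluate the constraints and the objective at the classical heavy-ball auxiliary point, where the momentum cancels up to a telescoping error. Feasibility and stationarity then follow from one Taylor expansion. The proof recovers the full theorem, removes its upper bound on the stepsizes, and uses no continuity of the multiplier.

## 1 Introduction

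Training a physics-informed neural network (PINN) with hard initial and boundary conditions is a nonconvex equality-constrained problem. Feedback linearization (FL) solves such problems by treating the Lagrange multiplier as a control input, chosen so that the constraint residual follows stable linear dynamics [2, 3]. Lu et al. [1] combined FL with the moment estimates of Adam [4] and called the method AdamFLIP. For a variant with the monotone second moment of AMSGrad [5], they proved that the best Karush–Kuhn–Tucker (KKT) residual decays at the rate $\mathcal O(\log T/\sqrt T)$.

The difficulty in the analysis is momentum. The multiplier is designed for the current direction, but the algorithm moves along an average of past directions. The proof in [1] bounds the distance between the two. It expands the average over the whole history, uses Lipschitz dependence of the direction on both the iterate and the metric, and rearranges the resulting nested sums. The error is then carried through a descent estimate for an exact penalty function.

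In unconstrained optimization, a standard alternative is to cancel the momentum by shifting the iterate [6–9]. Those arguments use smoothness of the function being decreased, whereas the theorem of [1] concerns the nonsmooth $\ell_1$ norm of the constraints.

**Our Contributions.** We show that the shift still works if it is applied to the constraint vector before any norm is taken. Because FL makes the constraint dynamics linear, the constraint vectors at consecutive shifted points are positive multiples of each other, up to a small error. Their norms therefore telescope. This gives a proof of [1, Theorem 1] with no tracking lemma, no Lipschitz estimate for the multiplier and no penalty parameter. It also shows that the hypothesis $\eta_t\le1/\kappa$ of that theorem is unnecessary.

Appendix A compares the argument with earlier work. Appendix C contains the entire proof, which invokes no result from the references.

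## 2 Preliminaries: Feedback Linearization and AdamFLIP

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$, and consider

$$\min_\theta f(\theta)\qquad\text{s.t.}\qquad h(\theta)=0 .$$

We write $J_h$ for the Jacobian of $h$, and abbreviate $h_t=h(\theta_t)$ and $J_t=J_h(\theta_t)$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_D^2=x^\top Dx$. The following is Algorithm 2 of [1]. Squares, roots, reciprocals and maxima of vectors are taken entrywise.

**Algorithm 1 (AdamFLIP variant).** Fix $\theta_1$, stepsizes $\eta_t$, parameters $\beta_1,\beta_2\in[0,1)$ and $\delta,\kappa>0$. Set $m_0=v_0=\bar v_0=0$. For $t=1,2,\dots$:

1. $D_t=\operatorname{diag}\big(1/(\sqrt{\bar v_{t-1}}+\delta)\big)$.
2. $\lambda_t=-(J_tD_tJ_t^\top)^{-1}\big(J_tD_t\nabla f(\theta_t)-\kappa h_t\big)$.
3. $g_t=\nabla f(\theta_t)+J_t^\top\lambda_t$.
4. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{\circ2}$.
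5. $\bar v_t=\max\{\bar v_{t-1},\,v_t/(1-\beta_2^t)\}$.
6. $\theta_{t+1}=\theta_t-\eta_tD_t\hat m_t$, where $\hat m_t=m_t/(1-\beta_1^t)$.

As in [1], stationarity is measured by

$$r_t=\nabla f(\theta_t)+J_t^\top\lambda_t^\dagger,\qquad \lambda_t^\dagger=-(J_tD_tJ_t^\top)^{-1}J_tD_t\nabla f(\theta_t).$$

Multiplying $g_t$ and $r_t$ by $J_tD_t$ gives the FL identities

$$J_tD_tg_t=\kappa h_t,\qquad J_tD_tr_t=0. \tag{1}$$

## 3 Theoretical Guarantees

The first assumption is Assumption 1 of [1]. The second is a weakening of Assumption 2 there.

**Assumption 1 (Smoothness and regularity).** All iterates lie in a compact set $\mathcal C$. The functions $f$ and $h$ are $C^2$ near $\mathcal C$, the Jacobian $J_h$ has full row rank at every point of $\mathcal C$, and $\|g_t\|\le G$ for all $t$.

**Assumption 2 (Stepsizes).** $\eta_1\ge\eta_2\ge\dots>0$.

**Theorem 1 (Finite-time convergence; proof in Appendix C).** *Let Assumptions 1–2 hold. There is a constant $B$, depending only on $f,h,\mathcal C,G,\kappa,\delta,\beta_1$, such that for every $T\ge1$,*

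$$\sum_{t=1}^T\eta_t\big(\|r_t\|^2+\|h(\theta_t)\|_1\big)\le B\Big(1+\sum_{t=1}^T\eta_t^2\Big). \tag{2}$$

*In particular, if $\sum_t\eta_t^2<\infty$, then*

$$\min_{1\le t\le T}\big(\|r_t\|^2+\|h(\theta_t)\|_1\big)=\mathcal O\Big(\frac1{\sum_{t=1}^T\eta_t}\Big). \tag{3}$$

**Remark 1 (Relation to the original statement).** Theorem 1 of [1] asserts (2) and (3) under the additional conditions $\eta_t\le1/\kappa$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. It is therefore a special case. Stepsizes of order $1/(\sqrt t\log t)$ give the rate $\mathcal O(\log T/\sqrt T)$.

**Remark 2 (Role of the rank condition).** Full rank is used only to define the multipliers and to bound $\lambda_t$. Suppose we drop it from Assumption 1 and let $\lambda_t$ be any vector for which $J_tD_tg_t=\kappa h_t$, assuming one exists at every step. The feasibility bound (8) below then holds with the same proof. If $\sup_t\|\lambda_t\|<\infty$, so does the bound (9) on the Lagrangian gradient, with a constant that also depends on this supremum. The multiplier may depend discontinuously on the iterate.

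## 4 Conclusion and Future Work

Convergence of the AdamFLIP variant follows from the FL identities and the monotonicity of the effective stepsize matrix. One never needs to show that the momentum is close to the current direction. The original AdamFLIP [1, Algorithm 1] has neither a monotone metric nor a multiplier computed in that metric, and its analysis remains a natural next question.

## Appendix A. Related Works: Analyses of Momentum Methods, and Comparison with the Present Proof

The closest work is [1], to which the algorithm and the theorem are due. It contains the only earlier proof that we know. That proof has three parts.

- **Bounds on $D_t$ and its variation** [1, Lemma 1]. We use the same elementary facts, and prove what we need in (4) and (5).
- **The bound on $\sum_t\eta_t\|\hat m_t-g_t\|$** [1, Lemma 2]. This is the technical core. It rests on Lipschitz continuity of the map $(\theta,D)\mapsto g$, which involves the inverse of $J_hDJ_h^\top$. We replace it by the algebraic identity (7), and never compare directions from different iterations.
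- **Descent of $f+\rho\|h\|_1$ for large $\rho$.** We bound the constraints first and then the objective. This is a rearrangement of the penalty argument, with no parameter $\rho$ and no tracking error to carry.

A second line of work concerns unconstrained momentum methods. The auxiliary point $x_t+\frac{\beta}{1-\beta}(x_t-x_{t-1})$ appears in Ghadimi et al. [6], and in the stochastic nonconvex setting in Yang et al. [7]. Chen et al. [8] and Zhou et al. [9] apply it to Adam-type methods, together with telescoping of the monotone effective stepsizes. Our Lemma 1 is a version of their device. Alacaoglu et al. [10] simplify the unconstrained analysis in another way, by telescoping inner products with $m_t$. Our addition is the passage to the $\ell_1$ constraint violation in Step 1 of the proof.

A third line concerns constrained methods. For continuous-time FL without momentum, Zhang et al. [3] show that the constraints decay independently of the objective, and obtain stationarity from an exact penalty function. Our two steps follow the same order. Wang et al. [11] analyze different, stochastic algorithms that project the momentum onto the null space of $J_h$, so that it does not enter the linearized constraint dynamics. Like [1], they expand the momentum over its history and use Lipschitz continuity of a projected gradient.

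## Appendix B. Discussion on the Limitations

We adopt Assumption 1 of [1] in full, including the confinement of the iterates and the bound $\|g_t\|\le G$. In [1] this bound is stated inside the assumption, as a consequence of the other conditions, and is used without derivation. We likewise take it as given. We have not tried to optimize the constant $B$.

## Appendix C. Proof of Theorem 1

Throughout, $\mathcal O(x)$ denotes a quantity whose norm is at most $x$ times a constant depending only on $f,h,\mathcal C,G,\kappa,\delta,\beta_1$. Put $E_T=1+\sum_{t=1}^T\eta_t^2$.

Multiply $f$ and $h$ by a smooth cutoff that equals $1$ near $\mathcal C$ and has compact support in the open set where they are $C^2$. This changes neither the iterates nor the residuals. We may thus assume that $f$, $h$ and their first two derivatives are bounded on $\mathbb R^n$.

By induction, $\|m_t\|\le G$ and every entry of $v_t$ is at most $(1-\beta_2^t)G^2$. Hence the entries of $\bar v_t$, which are nondecreasing in $t$, lie in $[0,G^2]$, and

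$$(G+\delta)^{-1}I\preceq D_{t+1}\preceq D_t\preceq\delta^{-1}I. \tag{4}$$

Define

$$\alpha_t=\frac{\eta_t}{1-\beta_1^t},\qquad A_t=\alpha_tD_t,\qquad \varepsilon_t=\eta_t^2+\operatorname{tr}(A_t-A_{t+1}),$$

so that $\theta_{t+1}=\theta_t-A_tm_t$. The sequence $\alpha_t$ is nonincreasing and $\eta_t\le\alpha_t\le\eta_t/(1-\beta_1)$. Thus $0\preceq A_{t+1}\preceq A_t=\mathcal O(\eta_t)$. It follows that $\eta_t^2+\|A_t-A_{t+1}\|\le\varepsilon_t$ and, since $\eta_1\le E_T$,

$$\sum_{t=1}^T\varepsilon_t\le\sum_{t=1}^T\eta_t^2+\operatorname{tr}A_1=\mathcal O(E_T). \tag{5}$$

**Lemma 1 (Cancellation of the momentum).** *Let $b=\beta_1/(1-\beta_1)$ and $z_t=\theta_t-bA_tm_{t-1}$. Then $z_t$ and $z_{t+1}$ are both $\theta_t+\mathcal O(\eta_t)$. Moreover, for $\phi\in\{f,h\}$ with Jacobian $\phi'$,*

$$\phi(z_t)-\phi(z_{t+1})=\alpha_t\,\phi'(\theta_t)D_tg_t+\mathcal O(\varepsilon_t). \tag{6}$$

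*Proof.* The first claim follows from the definition of $z_t$ and from $z_{t+1}=\theta_t-(A_t+bA_{t+1})m_t$. Subtracting these two formulas and using $g_t=(1+b)m_t-bm_{t-1}$ gives

$$z_t-z_{t+1}=A_tg_t-b(A_t-A_{t+1})m_t=\alpha_tD_tg_t+\mathcal O(\varepsilon_t). \tag{7}$$

Taylor expansion about $\theta_t$ gives $\phi(z_t)-\phi(z_{t+1})=\phi'(\theta_t)(z_t-z_{t+1})+\mathcal O(\eta_t^2)$, and (6) follows. $\square$

*Proof of Theorem 1.* **Step 1: feasibility.** Since $h$ is Lipschitz, $\alpha_th_t=\alpha_th(z_{t+1})+\mathcal O(\eta_t^2)$. So (6) with $\phi=h$, together with (1), gives

$$h(z_t)=h(z_{t+1})+\kappa\alpha_th_t+\mathcal O(\varepsilon_t)=(1+\kappa\alpha_t)\,h(z_{t+1})+\mathcal O(\varepsilon_t).$$

Take $\ell_1$ norms, and use the same estimate to replace $\alpha_t\|h(z_{t+1})\|_1$ by $\alpha_t\|h_t\|_1$:

$$\|h(z_t)\|_1-\|h(z_{t+1})\|_1=\kappa\alpha_t\|h_t\|_1+\mathcal O(\varepsilon_t).$$

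The left side telescopes and $h$ is bounded, so by (5),

$$\sum_{t=1}^T\alpha_t\|h_t\|_1=\mathcal O(E_T). \tag{8}$$

**Step 2: stationarity.** Apply (6) with $\phi=f$, substitute $\nabla f(\theta_t)=g_t-J_t^\top\lambda_t$, and use (1):

$$f(z_t)-f(z_{t+1})=\alpha_t\|g_t\|_{D_t}^2-\kappa\alpha_t\lambda_t^\top h_t+\mathcal O(\varepsilon_t).$$

Here $\lambda_t=\mathcal O(1)$, because $J_t^\top\lambda_t=g_t-\nabla f(\theta_t)$ is bounded and the smallest singular value of $J_h$ has a positive minimum on $\mathcal C$. The left side telescopes and $f$ is bounded, so by (5) and (8),

$$\sum_{t=1}^T\alpha_t\|g_t\|_{D_t}^2=\mathcal O(E_T). \tag{9}$$

By (1), $r_t$ is $D_t$-orthogonal to $g_t-r_t=J_t^\top(\lambda_t-\lambda_t^\dagger)$. With (4), this gives

$$\|g_t\|_{D_t}^2\ge\|r_t\|_{D_t}^2\ge\frac{\|r_t\|^2}{G+\delta}.$$

Since $\alpha_t\ge\eta_t$, the bounds (8) and (9) yield (2). Dividing (2) by $\sum_{t=1}^T\eta_t$ and bounding the minimum by the weighted average yields (3). $\square$
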